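\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{The Critical Dimension of Voluntary Participation in Homogeneous Security Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A user who opts out of a security mechanism still benefits from the investments of those who remain. Naghizadeh and Liu showed that social optimality, voluntary participation, and budget balance can therefore be incompatible. We ask which large networks escape this conflict without a favorable selection of exit equilibria. We consider weighted total effort games with identical users and linear costs, in which a user's own effort counts more than that of all its neighbors together. For networks that are locally copies of an infinite vertex-transitive graph, we prove a dichotomy. If the graph is bipartite and has growth dimension at most four, then for every smooth, strictly convex risk function with positive second derivative, the Pivotal and Externality mechanisms both meet all three requirements once interdependence and the threat level are high enough. The thresholds do not depend on the number of users. For every other graph there is a risk function under which, at high threat and any fixed level of interdependence, no tax-based mechanism succeeds on large networks. For exponential risk and small unit cost on large tori, the Pivotal mechanism can succeed exactly in dimensions up to four, and the Externality mechanism exactly in dimensions up to five.
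\end{abstract}

\end{frontmatter}

\section{Introduction}

Users of an interconnected system underinvest in security, since part of the benefit of each investment goes to others. A regulator can correct this with taxes and rewards. Ideally the scheme implements the social optimum, runs no deficit (\emph{budget balance}, BB), and is joined willingly by every user (\emph{voluntary participation}, VP). The last requirement is demanding because security is non-excludable. A user who stays out, called the \emph{outlier}, plays a game against the coalition of remaining users and continues to enjoy their protection.

Naghizadeh and Liu \cite{NL} call the outcome of this game an \emph{exit equilibrium}, and prove that no tax-based mechanism meets the three requirements in every security game. They then study the Pivotal mechanism \cite{clarke}, which guarantees VP, and the Externality mechanism \cite{hurwicz}, which guarantees BB, in weighted total effort games on the complete graph. With identical users, these mechanisms succeed only when each user depends more on every single other user than on itself. Even then, a second exit equilibrium exists under which both fail. This agrees with a broader literature in which voluntary participation breaks down as the group grows \cite{SY,DO,healy}.

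In the complete graph, everyone is a neighbor of the outlier. In a sparse network, the reaction to an exit can travel. The coalition stops paying for the outlier's protection, so the outlier's neighbors invest less. Their neighbors then invest more, which lets the first neighbors cut back further. We ask whether this chain of purely self-interested adjustments can deter exit in an arbitrarily large network, and if so, in which networks.

Our findings concern identical users with linear costs on regular networks. Neighbors' efforts have total weight $\rho<1$ relative to a user's own, and risk functions are decreasing with positive second derivative.

First, suppose that a large network is locally bipartite and that its balls of radius $m$ contain $O(m^4)$ users. For every risk function, if $\rho$ is near $1$ and the threat is high, the outlier invests \emph{more} in every exit equilibrium than the mechanism would have asked of it. Both mechanisms then succeed (Theorem~\ref{th:pos}).

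Second, among networks modeled on an infinite vertex-transitive graph, neither condition can be dropped. If the graph has an odd cycle or grows faster, a single risk function defeats every mechanism at every fixed $\rho$, for high threat and large networks (Theorem~\ref{th:neg}). Thus the square lattice supports voluntary cooperation for all risk functions, while the triangular lattice and the $3$-regular tree do not.

Third, for the exponential risk function of \cite{NL} and small unit costs, we determine the dimensions in which each mechanism can succeed on large tori. The two mechanisms have the same verdict in every row of \cite[Table~1]{NL}, but they differ in dimension five (Theorem~\ref{th:exp}).

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:pos} and~\ref{sec:neg} prove the two halves of the dichotomy, and Section~\ref{sec:exp} treats exponential risk. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conc} concludes. Bounds on some random walk constants are in the Appendix.

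\section{Model and Preliminaries}\label{sec:model}

\subsection{Model}

A \emph{network} is a finite, connected, $D$-regular simple graph on $N$ users, with $D\ge2$. Let $P$ be its adjacency matrix divided by $D$. Given the \emph{interdependence} $\rho\in(0,1)$, put
\[A=I+\rho P,\qquad B=A^{-1}=\sum_{m\ge0}(-\rho)^mP^m.\]
Both matrices are symmetric and positive definite. User $i$ invests $x_i\ge0$ and has cost
\begin{equation}\label{eq:cost}
g_i(\x)=f\big((A\x)_i-T\big)+x_i .
\end{equation}
A \emph{risk function} is a twice continuously differentiable $f:\mathbb R\to(0,\infty)$ with $f'<0<f''$ and $f'(0)=-1$. With this normalization, the \emph{threat level} $T>0$ is what an isolated user would invest. The cost $\exp(-(A\x)_i)+cx_i$ of \cite{NL}, divided by $c$, is the case $f(z)=e^{-z}$, $T=\log(1/c)$.

Let $\psi:(0,1]\to[0,\infty)$ be the inverse of $-f'$. It is decreasing and continuously differentiable, with $\psi'<0$ and $\psi(1)=0$. Set
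\[u=\frac1{1+\rho},\qquad \kappa=\psi(u),\qquad \bar x=u(T+\kappa)>\frac T2 .\]
The social cost $W=\sum_ig_i$ is strictly convex. Since $A\one=\one/u$, its gradient vanishes at $\x^*=\bar x\one$, which is therefore the unique social optimum.

An \emph{exit equilibrium} for $i$ is a profile $\hat\x^i$ in which $x_i$ minimizes $g_i$ given the other investments, and the other investments jointly minimize $\sum_{j\ne i}g_j$ given $x_i$. One always exists, since each side has a continuous cost that is convex in its own strategy, and best responses lie in a fixed compact set. The outlier's best response is
\begin{equation}\label{eq:br}
x_i=\max\{0,\;T-\rho(P\x)_i\}\in[0,T].
\end{equation}

\subsection{The Pivotal and Externality mechanisms}

Given exit equilibria, user $i$'s benefit from participating, before taxes, is
\[\Delta_i=g_i(\hat\x^i)-g_i(\x^*).\]
A mechanism implementing $\x^*$ with taxes $t_i$ satisfies VP if $t_i\le\Delta_i$ for all $i$, and BB if $\sum_it_i\ge0$. We say it \emph{succeeds} if both hold. No mechanism succeeds when $\sum_i\Delta_i<0$.

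We use the equilibrium taxes of the two mechanisms as given in \cite[Section~2]{NL}. The Externality tax is
\[t_i^E=-\sum_jx_j^*\frac{\partial g_i}{\partial x_j}(\x^*)=u(1+\rho)\bar x-\bar x=0,\]
so this mechanism succeeds if and only if every $\Delta_i\ge0$. The Pivotal tax is
\begin{equation}\label{eq:piv}
t_i^P=\sum_{j\ne i}\big[g_j(\x^*)-g_j(\hat\x^i)\big]=\Delta_i-\big[W(\hat\x^i)-W(\x^*)\big]\le\Delta_i ,
\end{equation}
so this mechanism succeeds if and only if $\sum_it_i^P\ge0$.

\begin{lemma}\label{lem:more}
If $\hat x^i_i>\bar x$, then $\Delta_i\ge t_i^P>0$.
\end{lemma}
\begin{proof}
The coalition could have kept its investments at $\bar x$, and the outlier's neighbors gain from its extra effort. Hence
$\sum_{j\ne i}g_j(\hat\x^i)\le\sum_{j\ne i}g_j(\hat x^i_i,\x^*_{-i})<\sum_{j\ne i}g_j(\x^*)$.
\end{proof}

\section{A possibility result}\label{sec:pos}

Let $V_i(m)$ be the number of vertices within distance $m$ of $i$. Balls are always taken as induced subgraphs.

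\begin{theorem}\label{th:pos}
Fix a risk function $f$, a degree $D$, and $C>0$. There are $\rho_0<1$, $T_0$, and an integer $R$ with the following property. Let $i$ be a user in a $D$-regular network such that
\begin{itemize}
\item[(i)] some user is at distance $R$ from $i$;
\item[(ii)] the ball of radius $R$ around $i$ is bipartite;
\item[(iii)] $V_i(m)\le Cm^4$ for $1\le m\le R$.
\end{itemize}
Then for all $\rho\in[\rho_0,1)$ and $T\ge T_0$, every exit equilibrium for $i$ has $\hat x_i^i>\bar x$. If all users satisfy (i)--(iii), both mechanisms succeed under every selection of exit equilibria.
\end{theorem}

The theorem assumes no symmetry beyond regularity, and it allows equilibria in which some users invest nothing. We first show that an outlier who does not raise its investment causes a disturbance of bounded total size. We then show that slowly growing bipartite graphs admit no such disturbance.

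\subsection{The disturbance caused by an exit}

Fix an exit equilibrium $\x=\hat\x^i$ and write $z=A\x$. Define the coalition's marginal benefits by $p_k=-f'(z_k-T)$ for $k\ne i$, and $p_i=0$. Put
\[q=u\one-p,\qquad \mu=\one-Ap=Aq .\]
The coalition's optimality conditions are $\mu_j\ge0$ and $\mu_jx_j=0$ for $j\ne i$. They imply $0\le p_j\le1$. Thus $|q_j|\le1$ for all $j$, and $\mu_i=1-\rho(Pp)_i>0$. Let $\sigma=\frac14\min_{[1/4,1]}|\psi'|>0$.

\begin{lemma}\label{lem:energy}
If $x_i\le\bar x$, then
\[\sigma\sum_{k\ne i}q_k^2+\frac T2\sum_{j\ne i}\mu_j\le\psi(1/2).\]
\end{lemma}
\begin{proof}
By symmetry of $A$, we have $\langle q,A(\x-\x^*)\rangle=\langle\mu,\x-\x^*\rangle$. Using $q_i=u$ and $\mu_jx_j=0$ for $j\neq i$, this reads
\[\sum_{k\ne i}q_k\big(\psi(p_k)-\psi(u)\big)+\bar x\sum_{j\ne i}\mu_j=\mu_i(x_i-\bar x)+u(T+\kappa-z_i).\]
By \eqref{eq:br}, $z_i\ge T$. The right side is therefore at most $u\kappa\le\psi(1/2)$.

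Each term of the first sum is at least $\sigma q_k^2$. If $p_k\ge1/4$, this follows from the mean value theorem. If $p_k<1/4$, then $0<q_k\le1$ and $\psi(p_k)-\psi(u)\ge\psi(1/4)-\psi(1/2)\ge\sigma$. Finally, $\bar x>T/2$.
\end{proof}

\subsection{Graphs of at most quartic growth}

The next lemma combines two standard tools, the cutset argument of Nash-Williams and the Caccioppoli inequality.

\begin{lemma}\label{lem:liouville}
Let $G$ be an infinite, connected, $D$-regular bipartite graph with a vertex $o$ such that $V_o(m)\le Cm^4$ for all $m\ge1$. If $q\in\ell^2(G)$ and $(I+P)q$ vanishes outside $o$, then $q=0$.
\end{lemma}
\begin{proof}
Write $|k|$ for the distance from $o$ to $k$, and put $v_k=(-1)^{|k|}q_k$. As $G$ is bipartite, $(I-P)v=\lambda e_o$ for some $\lambda$, where $e_o$ is the indicator of $o$. If $\lambda=0$, then $v$ is harmonic and tends to zero at infinity, so $v=0$ by the maximum principle. It remains to show that $\lambda=0$.

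Summing $D(I-P)v$ over a ball shows that, for every $m\geq 0$,
\[\sum_{j\sim k,\ |j|=m,\ |k|=m+1}(v_j-v_k)=D\lambda .\]
Let $L\ge2$ be even, and let $E$ be the set of edges occurring in these sums for $L\le m<2L$. Then $|E|\le16DCL^4$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:flux}
\sum_{jk\in E}(v_j-v_k)^2\ge\frac{(LD\lambda)^2}{16DCL^4}=\frac{D\lambda^2}{16CL^2}.
\end{equation}

Let $\chi_k$ be the function of $|k|$ that equals $1$ on $[L,2L]$, vanishes outside $(L/2,5L/2)$, and is linear in between. It changes by at most $2/L$ along an edge. Since $\chi^2v$ has finite support and vanishes at $o$, summation by parts gives $\sum_{jk}(v_j-v_k)(\chi_j^2v_j-\chi_k^2v_k)=0$, the sum being over all edges. Subtracting this identity,
\[\sum_{jk}(\chi_jv_j-\chi_kv_k)^2=\sum_{jk}v_jv_k(\chi_j-\chi_k)^2\le\frac{2D}{L^2}\sum_{|k|\ge L/2}v_k^2 .\]
The left side is at least the left side of \eqref{eq:flux}. Hence $\lambda^2\le32C\sum_{|k|\ge L/2}v_k^2$, which tends to zero as $L\to\infty$.
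\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Suppose the first claim fails. Then for every $n$ there are a network and a user $i_n$ satisfying (i)--(iii) with $R=n$, parameters $\rho_n\ge1-1/n$ and $T_n\ge n$, and an exit equilibrium in which $i_n$ invests at most $\bar x$. Let $q^n,\mu^n$ be the associated vectors.

There are finitely many rooted balls of each radius. By a diagonal argument we may pass to a subsequence along which balls around $i_n$, of radii tending to infinity, are identified with balls around $o$ in a single rooted graph $(G,o)$. By (i)--(iii), this graph satisfies the hypotheses of Lemma~\ref{lem:liouville}. Since $|q^n_k|\le1$, we may also assume that $q^n$ converges pointwise to a function $q$ on $G$.

Lemma~\ref{lem:energy} and Fatou's lemma give $q\in\ell^2(G)$. Lemma~\ref{lem:energy} also gives $0\le\mu^n_j\le2\psi(1/2)/n$ for $j\ne i_n$. Passing to the limit in $(I+\rho_nP)q^n=\mu^n$, we find that $(I+P)q$ vanishes outside $o$. So $q=0$ by Lemma~\ref{lem:liouville}. This contradicts $q_o=\lim(1+\rho_n)^{-1}=1/2$.

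The claim about the mechanisms follows from Lemma~\ref{lem:more}.
\end{proof}

\section{A matching impossibility result}\label{sec:neg}

In this section $G$ is an infinite, connected, vertex-transitive simple graph of finite degree $D$, with a fixed vertex $o$. A network is \emph{$R$-locally $G$} if each of its balls of radius $R$ is isomorphic, as a rooted graph, to the ball of radius $R$ around $o$. For example, the torus $\Z_n^d$ is $R$-locally $\Z^d$ when $n\ge2R+2$.

\begin{theorem}\label{th:neg}
Suppose that $G$ is not bipartite, or that $V_o(m)$ is not $O(m^4)$. Then there are a risk function $f$ and a number $T_0$ with the following property. For every $\rho\in(0,1)$ there is $R$ such that, for all $T\ge T_0$ and all networks that are $R$-locally $G$, every user has a unique exit equilibrium and $\Delta_i<0$. In particular, no mechanism succeeds.
\end{theorem}

\subsection{The exit equilibrium in closed form}

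For a user $i$ in any network, define
\[\beta=B_{ii},\qquad r=Be_i/\beta,\qquad \theta=\sup_{k\ne i}|r_k|,\qquad S=\sum_{k\ne i}r_k^2 .\]
Then $\|Be_i\|_2^2=\beta^2(1+S)$, and $\beta\ge1/A_{ii}=1$ by Cauchy--Schwarz. We have $r_i=1$ and $r_k=-\rho(Pr)_k$ for $k\ne i$. This gives $\theta\le\rho\max\{1,\theta\}$, so $\theta\le\rho$. As at most one neighbor of $k$ is $i$, it also gives
\begin{equation}\label{eq:theta}
\theta\le\rho\big(\tfrac1D+(1-\tfrac1D)\theta\big).
\end{equation}
Since $u(1-r_k)\in(0,1]$ for $k\ne i$, we may define
\[\zeta_k=\psi\big(u(1-r_k)\big)-\psi(u)\quad(k\ne i),\qquad \zeta_i=0 .\]
Note that $r_k\zeta_k\ge0$. None of these quantities depends on $T$.

\begin{proposition}\label{prop:form}
Suppose that $\bar x>\kappa\beta$ and $(1-\theta)\bar x\ge(1+\theta)\|B\zeta\|_\infty$. Then $\hat\x^i=\x^*+B(\zeta-\kappa e_i)$ is the only exit equilibrium for $i$, and
\begin{align}
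\Delta_i&=f(0)-f(\kappa)-\beta\kappa+\beta\sum_{k\ne i}r_k\zeta_k,\label{eq:delta}\\
t_i^P&=-(\beta-u)\kappa+\sum_{k\ne i}\big[(\beta r_k-u)\zeta_k+f(\kappa)-f(\kappa+\zeta_k)\big].\label{eq:tax}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{eq:br} the outlier invests some $y\in[0,T]$, and so $|y-\bar x|\le\bar x$. Consider
\[\x(y)=\x^*+B\zeta+\big(y-\bar x-(B\zeta)_i\big)r .\]
Its $i$th coordinate is $y$, and the others are at least $(1-\theta)\bar x-(1+\theta)\|B\zeta\|_\infty\ge0$. For $k\ne i$ we have $(A\x(y))_k=T+\kappa+\zeta_k$. The coalition's marginal benefits are therefore $p=u(\one-r)$, and $(Ap)_j=1$ for $j\ne i$. So $\x(y)$ is a best response of the coalition to $y$. It is the only one, because principal submatrices of $A$ are invertible, which makes the coalition's cost strictly convex.

The outlier's protection,
\[(A\x(y))_i=T+\kappa+\big(y-\bar x-(B\zeta)_i\big)/\beta,\]
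is strictly increasing in $y$, and is at least $T$ at $y=T$. It equals $T$ at $\hat y=\bar x+(B\zeta)_i-\kappa\beta$. Here $\hat y>0$, since $(B\zeta)_i=\beta\sum_kr_k\zeta_k\ge0$. Thus \eqref{eq:br} holds exactly when $y=\hat y$, which proves the first claim and \eqref{eq:delta}.

Since $\sum_kx_k=u\sum_k(A\x)_k$ for every $\x$,
\[W(\hat\x^i)-W(\x^*)=f(0)-f(\kappa)-u\kappa+\sum_{k\ne i}\big[f(\kappa+\zeta_k)-f(\kappa)+u\zeta_k\big].\]
Together with \eqref{eq:piv}, this gives \eqref{eq:tax}.
\end{proof}

The definitions of $\beta,r,\theta,S,\zeta$ and the bounds preceding the proposition apply equally to $G$, with $i=o$. Let $\Delta_G$ and $t_G$ denote the right sides of \eqref{eq:delta} and \eqref{eq:tax} on $G$.

\begin{lemma}\label{lem:local}
Fix $f$ and $\rho$, and suppose that on $G$,
\begin{equation}\label{eq:T0}
\frac{T_0}2>\max\Big\{\kappa\beta,\ \frac{1+\theta}{1-\theta}\,\|Be_o\|_2\,\|\zeta\|_2\Big\}.
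\end{equation}
For all large $R$, exit equilibria are unique whenever $T\ge T_0$ and the network is $R$-locally $G$. As $R\to\infty$, we have $\Delta_i\to\Delta_G$ and $t_i^P\to t_G$, uniformly over such networks, users, and $T$.
\end{lemma}
\begin{proof}
In $Be_i=\sum_m(-\rho)^mP^me_i$, the terms with $m\le R$ are determined by the ball of radius $R$. The rest have total $\ell^1$ norm at most $\rho^{R+1}/(1-\rho)$. Moreover $\beta\ge1$, and $\zeta_k$ and the summands of \eqref{eq:delta} and \eqref{eq:tax} are Lipschitz functions of $r_k\in[-\rho,\rho]$ that vanish at $0$. So $\beta$, $\theta$, $\|Be_i\|_2$, $\|\zeta\|_2$, and the two sums converge uniformly to their values on $G$. Since $\|B\zeta\|_\infty\le\max_k\|Be_k\|_2\|\zeta\|_2$ and $\bar x>T_0/2$, Proposition~\ref{prop:form} applies for large $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:neg}}

The only infinite connected $2$-regular graph is $\Z$, which the hypothesis excludes. So $D\ge3$.

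\paragraph{Step 1: bounds that are uniform in $\rho$}
We claim that $\bar b:=\sup_\rho\|Be_o\|_2^2$ is finite.

If $G$ is not bipartite, every vertex lies on a cycle of one fixed odd length $L$. With $\varepsilon=D^{-L}$, the matrix $P^L-\varepsilon I$ is symmetric and nonnegative, with row sums $1-\varepsilon$. Hence the spectrum of $P^L$ lies in $[2\varepsilon-1,1]$. As $L$ is odd, the spectrum of $P$ is bounded away from $-1$, and the claim follows.

If $V_o(m)$ is not $O(m^4)$, we use two classical facts about transitive graphs \cite[Sections~5 and~14]{woess}. By the structure theory of Gromov and Trofimov, $\inf_{m\geq1}V_o(m)/m^5>0$. By a theorem of Varopoulos, this implies $P^m(o,o)=O(m^{-5/2})$. Therefore
\[\|Be_o\|_2^2=(B^2)_{oo}\le\sum_m(m+1)P^m(o,o)<\infty .\]

Next, $B\succeq I/2$ because $A\preceq2I$. Testing on $e_o\pm e_k$, and using $B_{kk}=\beta$, gives $2\beta(1\pm r_k)\ge1$. Hence for all $\rho$,
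\[\theta\le\bar\theta:=1-\frac1{2\sqrt{\bar b}}<1 .\]

\paragraph{Step 2: the risk function}
As $\rho\to0$, we have $Be_o=e_o-\rho Pe_o+O(\rho^2)$ in $\ell^1$. So $\theta=\rho/D+O(\rho^2)$ and $\beta S=\rho^2/D+O(\rho^3)$. Since $D\ge3$, there is $\rho_1\in(0,1)$ such that
\begin{equation}\label{eq:small}
\theta\le\rho/2\quad\text{and}\quad\beta S<u\rho^2/2\qquad\text{for }\rho\le\rho_1 .
\end{equation}
Put $p_0=(1-\bar\theta)/2$, $\eta=\rho_1(1-\bar\theta)/3$, and $K=7\bar b/\eta^3$. For $p>0$ define
\[\omega(p)=\max\{1,p_0/p\}+K(p-1+\eta)_+,\qquad\psi(p)=\int_p^1\omega .\]
Then $\psi$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. The function $f(z)=\int_0^{\psi^{-1}(z)}p\,\omega(p)\,dp$ satisfies $-f'=\psi^{-1}$, and is a risk function.

Let $I_k$ be the interval with endpoints $u$ and $u(1-r_k)$. It lies in $[p_0,1]$ and has length $u|r_k|$. We have $f(0)-f(\kappa)=\int_u^1p\,\omega(p)\,dp$ and $\kappa=\int_u^1\omega$. Since $\beta\ge1$, equation \eqref{eq:delta} gives
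\[\Delta_G\le\Lambda(\omega):=-\int_u^1(1-p)\,\omega(p)\,dp+\beta\sum_{k\ne o}|r_k|\int_{I_k}\omega .\]
We show that $\Lambda(\omega)<0$ for every $\rho$.

\paragraph{Step 3: the case $\rho\le\rho_1$}
On $[p_0,1]$, the function $\omega$ is the constant $1$ plus a nonnegative mixture of indicators $1_{(a,1]}$. Since $1-u=u\rho$, \eqref{eq:small} gives
\[\Lambda(1)=-u^2\rho^2/2+\beta uS<0 .\]
If $a\le u$, then $\Lambda(1_{(a,1]})\le\Lambda(1)$. If $a=u+s$ with $0<s\le u\rho$, put $\delta=(1-2s/(u\rho))_+$. Then
\[\int_a^1(1-p)\,dp=\frac{(u\rho-s)^2}2\ge\delta\,\frac{u^2\rho^2}2 .\]
Also, $I_k\cap(a,1]$ has length at most $(u|r_k|-s)_+\le\delta u|r_k|$, because $|r_k|\le\rho/2$. So $\Lambda(1_{(a,1]})\le\delta\Lambda(1)\le0$. By linearity, $\Lambda(\omega)<0$.

\paragraph{Step 4: the case $\rho>\rho_1$}
By \eqref{eq:theta},
\[1-u(1+\theta)=u(\rho-\theta)\ge u\rho(1-\tfrac1D)(1-\theta)\ge\eta .\]
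So $u\le1-\eta$, and $\omega=1$ on every $I_k$. Hence
\[\Lambda(\omega)\le-K\eta^3/6+\beta uS\le-7\bar b/6+\bar b<0 .\]

Finally, $\kappa\le\psi(1/2)$ and $|\zeta_k|\le(1+K)|r_k|$. By Step~1, the right side of \eqref{eq:T0} is bounded uniformly in $\rho$, so one $T_0$ serves for all $\rho$. Lemma~\ref{lem:local} completes the proof.\qed

\subsection{A note on the dichotomy}

Assume that $R$-locally $G$ networks exist for every $R$. Say that $G$ \emph{supports voluntary cooperation} if for every risk function there is $\rho\in(0,1)$ such that, for all sufficiently large $T$ and $R$, some mechanism succeeds on every network that is $R$-locally $G$.

\begin{corollary}
Such a graph $G$ supports voluntary cooperation if and only if it is bipartite and $V_o(m)=O(m^4)$. This holds whether success is required for some selection of exit equilibria or for all selections.
\end{corollary}

This is immediate from Theorems~\ref{th:pos} and~\ref{th:neg}. As in \cite{NL}, the negative half rules out a guarantee across risk functions. Particular risk functions may do better, as the next section shows.

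In Theorem~\ref{th:neg}, $\rho$ is fixed before the network grows, and this order matters. Apply the proof of Theorem~\ref{th:pos} to one fixed bipartite network, with $\rho\to1$ and $T\to\infty$. The maximum principle forces $|q_k|=1/2$ everywhere in the limit, which contradicts Lemma~\ref{lem:energy} once $\sigma(N-1)/4>\psi(1/2)$. So at high threat, every large bipartite network has some interval of $\rho$ on which both mechanisms succeed. The growth condition keeps this interval from closing as $N\to\infty$.

\section{Exponential risk: comparing the two mechanisms}\label{sec:exp}

We now take the costs $\exp(-(A\x)_i)+cx_i$ of \cite{NL} on the torus $\Z_n^d$. Table~\ref{tab} summarizes the outcome.

\begin{theorem}\label{th:exp}
\begin{itemize}
\item[(a)] If $d\le4$, there are $\rho_0<1$, $c_0>0$, and $n_0$ such that both mechanisms succeed whenever $\rho\in[\rho_0,1)$, $c\le c_0$, and $n\ge n_0$.
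\item[(b)] If $d=1$, then for every $\rho\in(0,1)$, the Externality mechanism succeeds for all sufficiently small $c$ and large $n$.
\end{itemize}
Now let $d\ge5$ and $c\le e^{-3}$. Fix $\rho\in(0,1)$, and let $n$ be large in terms of $\rho$ and $d$. Then exit equilibria are unique, and:
\begin{itemize}
\item[(c)] If $d=5$, the Pivotal mechanism runs a deficit. The Externality mechanism succeeds provided $\rho$ exceeds an absolute constant less than $1$.
\item[(d)] If $d\ge6$, no mechanism succeeds.
\end{itemize}
\end{theorem}

\begin{table}[h]
\centering
\caption{Success on large tori, for exponential risk, small $c$, and fixed $\rho<1$.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Dimension & Externality & Pivotal\\ \hline
$1$ & every $\rho$ & $\rho$ near $1$\\
$2,3,4$ & $\rho$ near $1$ & $\rho$ near $1$\\
$5$ & $\rho$ near $1$ & no $\rho$\\
$\ge6$ & no $\rho$ & no $\rho$\\ \hline
\end{tabular}
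\end{table}

\subsection{Analysis}

Part (a) is a case of Theorem~\ref{th:pos}. For the other parts we apply Lemma~\ref{lem:local} with $G=\Z^d$. Here $\kappa=\log(1+\rho)$ and $\zeta_k=-\log(1-r_k)$, so
\begin{align}
\frac{\Delta_G}\beta&=\frac{1-u}\beta-\kappa+\sum_{k\ne0}\phi(r_k),\qquad\phi(r)=-r\log(1-r)=\sum_{j\ge2}\frac{r^j}{j-1},\label{eq:dexp}\\
t_G&=-(\beta-u)\kappa+\sum_{k\ne0}\sum_{j\ge2}\Big(\frac\beta{j-1}-\frac uj\Big)r_k^j .\label{eq:texp}
\end{align}
Let $\tau$ be the time at which simple random walk first hits $0$. Decomposing walks at this time gives $r_k=(-1)^{|k|}\mathbb E_k[\rho^\tau]$, with $\rho^\infty=0$. A walk must visit a neighbor of $0$ before reaching $0$, so $\theta=\mathbb E_k[\rho^\tau]$ for any neighbor $k$ of $0$. In particular, $\theta$ is a power series in $\rho$ with nonnegative coefficients, and
\begin{equation}\label{eq:rw}
\theta\ge\frac\rho{2d},\qquad\frac1\beta=1-\rho\theta,\qquad S=\rho^2\,\frac{d\theta}{d\rho}.
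\end{equation}
The second identity is $(Ar)_0=1/\beta$. The third follows from it and from $\beta^2(1+S)=(B^2)_{00}=\frac d{d\rho}(\rho\beta)$.

\paragraph{The ring}
For $d=1$, write $\rho=2s/(1+s^2)$ with $s\in(0,1)$. Then $r_k=(-s)^{|k|}$ and $\beta=(1+s^2)/(1-s^2)$. Since $\phi\ge0$, we may keep only $k=\pm1$ in \eqref{eq:dexp}:
\begin{align*}
\frac{\Delta_G}\beta&\ge\frac{2s(1-s)^2}{1-s^4}+\log(1+s^2)-2(1-s)\log(1+s)\\
&\ge2s(1-s)^2+s^2-\frac{s^4}2-2(1-s)\Big(s-\frac{s^2}2+\frac{s^3}3\Big)=\frac{s^3}3+\frac{s^4}6>0 .
\end{align*}
This proves (b).

\paragraph{Estimates for $d\ge5$}
Let $\pi_m=P^m(0,0)$, and define
\[\gamma_d=\sum_m\pi_m,\quad b_d=\sum_m(m+1)\pi_m,\quad S_d=\frac{b_d}{\gamma_d^2}-1,\quad M_d=\frac{3+\gamma_d}4\,S_d .\]
As $\rho\uparrow1$, we have $\beta\uparrow\gamma_d$, $\theta\uparrow1-1/\gamma_d$, and $S\uparrow S_d$. We use the published values of P\'olya's constants \cite[Section~5.9]{finch}, accurate to within $10^{-6}$:
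\begin{equation}\label{eq:polya}
\gamma_5=1.156308,\qquad\gamma_6=1.116963,\qquad\gamma_7=1.093906 .
\end{equation}
The Appendix derives the following bounds from them.

\begin{lemma}\label{lem:num}
For $d\ge5$ we have $\gamma_d\le\gamma_5$ and $b_d<1.98$. Moreover, $0.29<S_5<0.481$, $M_5<1/2$, $M_6<0.234$, and $M_d<0.19$ for $d\ge7$.
\end{lemma}

Thus $\theta<0.136$, $S<0.481$, and $\kappa\beta<1$. Since $\|\zeta\|_2\le\sqrt S/(1-\theta)$, the right side of \eqref{eq:T0} is at most $1.136\sqrt{1.98\cdot0.481}/0.864^2<1.5$. So Lemma~\ref{lem:local} applies with $T_0=3$, and it remains to find the signs of $\Delta_G$ and $t_G$.

Let $\Phi(r)=\sum_{j\ge2}a_jr^j$, where $a_2/2\ge a_3\ge a_4\ge\dots\ge0$. We claim that
\begin{equation}\label{eq:Phi}
\sum_{k\ne0}\Phi(r_k)\le a_2M_d\,\rho^2 .
\end{equation}
At odd sites $r_k<0$, the series alternates, and $\Phi(r_k)\le a_2r_k^2$. At even sites $r_k/(1-r_k)\le\gamma_d-1$, so $\Phi(r_k)\le a_2r_k^2\big(1+(\gamma_d-1)/2\big)$. For $k\ne0$, Jensen's inequality bounds $r_k^2$ by the average of $r_j^2$ over the neighbors of $k$. Summing over even $k\ne0$ shows that these sites carry at most half of $S$. Finally, $S\le\rho^2S_d$ because $\tau\ge1$. This proves \eqref{eq:Phi}.

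\paragraph{Dimensions $d\ge6$}
Put
\[Q(\rho)=\frac1{\rho^2}\Big(\log(1+\rho)-\frac\rho{1+\rho}\Big)=\int_0^1\frac{y\,dy}{(1+\rho y)^2}.\]
By \eqref{eq:dexp}, \eqref{eq:rw}, and \eqref{eq:Phi},
\[\frac{\Delta_G}{\beta\rho^2}\le M_d-\Big[Q(\rho)+\frac\rho{2d(1+\rho)}\Big].\]
The bracket is decreasing, because $Q'(\rho)\le-\frac23(1+\rho)^{-3}\le-\frac13(1+\rho)^{-2}$. It is therefore at least $\log2-\frac12+\frac1{4d}$. This exceeds $0.2348$ for $d=6$, and $0.193$ for all $d$. By Lemma~\ref{lem:num}, $\Delta_G<0$, which proves (d).

\paragraph{Dimension five}
Since $\phi(r)\ge r^2(1-|r|/2)$, equation \eqref{eq:dexp} gives
\[\liminf_{\rho\to1}\frac{\Delta_G}\beta\ge\frac1{2\gamma_5}-\log2+0.932\,S_5>0.4324-0.6932+0.2702>0 .\]
So the Externality mechanism succeeds for $\rho$ near $1$.

The coefficients in \eqref{eq:texp} equal $\frac{\beta-u}{j-1}+\frac u{j(j-1)}$. They satisfy the hypothesis of \eqref{eq:Phi}, with $a_2=\beta-u/2$. Using $1/\beta=1-\rho\theta$, we obtain
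\[\frac{t_G}{(\beta-u/2)\rho^2}\le M_5-\frac{2\kappa}{\rho J(\rho)},\qquad J(\rho)=\rho+\frac{1+\rho}{1+\theta}.\]
The derivative $d\theta/d\rho$ increases with $\rho$, so by \eqref{eq:rw} it is at most $S_5<1/2$. Hence $J$ is increasing, and $J\le1+2/(2-1/\gamma_5)<2.77$. Also $\kappa/\rho\ge\log2$. Therefore
\[\frac{2\kappa}{\rho J(\rho)}>\frac{2\log2}{2.77}>\frac12>M_5 ,\]
and $t_G<0$ for every $\rho$. This proves (c).\qed

\subsection{Intuitive explanation}

Equation \eqref{eq:delta} separates two effects of leaving. The term $f(0)-f(\kappa)-\beta\kappa$ is negative, and reflects what the outlier saves by settling for less protection. The sum is positive, and measures the effort that the coalition's adjustments shift onto the outlier. The exit changes user $k$'s marginal benefit in proportion to $r_k$, and $k$'s response returns to the outlier with a second factor $r_k$. The signs cancel, so every user's response works against the outlier.

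On $\Z^d$ with $d\ge3$ and $\rho$ near $1$, each round trip has size about $|k|^{4-2d}$. Their total diverges exactly when $d\le4$. In dimension five it is finite but, for exponential risk, still large enough to deter exit. The Pivotal mechanism fails there because, by \eqref{eq:piv}, it also leaves each user the whole social loss that its exit would cause.

\section{Related Work}\label{sec:related}

The closest work is \cite{NL}, from which we take the exit equilibrium, both tax formulas, and the weighted total effort model. That paper asks which instances allow all three requirements to hold. Our results answer a large-network version of this question for identical, self-dependent users. In \cite{NL2}, the same authors express interior equilibria between coalitions through network centralities and point out the alternating effect of walks, without modeling coalition stability. The profile in Proposition~\ref{prop:form} comes from a calculation of that kind. Bramoull\'e and Kranton \cite{BK} introduced the underlying network public good game. Bramoull\'e, Kranton, and D'Amours \cite{BKD} showed that the lowest eigenvalue governs the amplification of shocks in its Nash equilibria, and that bipartite structure makes this amplification strong. Theorem~\ref{th:pos} draws on that idea. The lowest eigenvalue does not decide participation, however, since $P$ has lowest eigenvalue $-1$ on every even torus.

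Voluntary participation corresponds to internal stability of the grand coalition in the theory of environmental agreements, where standard models predict small coalitions or small gains \cite{CS,barrett}. Negative results for non-excludable public goods appear in \cite{SY,DO,healy}. Large stable coalitions are known to be possible with suitably shaped costs \cite{KS}, or with asymmetric players and transfers \cite{FM}. On networks, cooperation has been sustained through repeated play \cite{wolitzky,GH}. Angulo \cite{angulo} studies how network position limits voluntary payments when the public good is the largest connected set of participants. Theorem~\ref{th:pos} concerns a one-shot game with identical users, and holds for every risk function in our class.

The special role of dimension four for square-summability of the random walk Green function is classical. Volume growth criteria for this property are studied by Faraji and Grigor'yan \cite{FG} on manifolds and by Hao and Sun \cite{HS} on graphs. Lemma~\ref{lem:liouville} belongs to this circle of ideas, and we included a proof of the form we need. Our contribution is to show that this property governs participation in security mechanisms.

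\section{Conclusion}\label{sec:conc}

For identical, self-dependent users facing a high threat, the geometry of a large network determines whether optimal security can be both voluntary and self-financing for every risk function, at a suitable level of interdependence. Among networks modeled on a transitive graph, this is possible exactly in the bipartite case of dimension at most four. The deterrent is the coalition's own cost-minimizing response, so no equilibrium selection is needed. The thresholds in Theorem~\ref{th:pos} come from a compactness argument and are not explicit. Estimating them, and treating irregular networks and simultaneous exits, remain open.

\section*{Appendix: Proof of Lemma~\ref{lem:num}}

\paragraph{An upper bound on $b_d$}
Let $F(s)=e^{-s}I_0(s)$, where $I_\nu$ is the modified Bessel function. The return probability of the continuous-time walk is
\[\sum_m\pi_m\frac{e^{-t}t^m}{m!}=F(t/d)^d .\]
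The function $v(s)=\sqrt s\,F(s)$ is decreasing on $[1,\infty)$. Indeed, Bessel's equation gives $(e^{2s}v')'=-e^{2s}v/(4s^2)<0$, and $v'(1)/v(1)=I_1(1)/I_0(1)-1/2<0$.

The density $e^{-t}t^m/m!$ has mean $m+1$. By Jensen's inequality and the monotonicity of $v$,
\[\sum_m(m+1-4d)_+\,\pi_m\le\int_{4d}^\infty(t-4d)F(t/d)^d\,dt\le\frac{64d^2F(4)^d}{(d-2)(d-4)}=:E_d .\]
Here $F(4)<0.20701$. Writing $X_d=\sum_{m\le12}\pi_m$ and $Y_d=\sum_{m\le12}(m+1)\pi_m$, and noting that $\pi_m=0$ for odd $m$, we get
\begin{equation}\label{eq:b}
Y_d+15(\gamma_d-X_d)\le b_d\le Y_d+4d(\gamma_d-X_d)+E_d .
\end{equation}

\paragraph{Dimensions five to seven}
Counting closed walks gives $\pi_{2j}=\binom{2j}jw_d(j)/(2d)^{2j}$, where $w_1(j)=1$ and $w_{d+1}(j)=\sum_{l=0}^j\binom jl^2w_d(l)$. The values needed are:
\begin{center}
\begin{tabular}{c|rrrrrr}
$j$&1&2&3&4&5&6\\\hline
$w_5(j)$&5&45&545&7885&127905&2241225\\
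$w_6(j)$&6&66&996&18306&384156&8848236\\
$w_7(j)$&7&91&1645&36715&948157&27210169
\end{tabular}
\end{center}
With \eqref{eq:polya} and \eqref{eq:b}, they give the next table. The column $X_d$ is rounded to six decimals, and the later columns are upper bounds.
\begin{center}
\begin{tabular}{c|ccccc}
$d$&$X_d$&$Y_d$&$4d(\gamma_d-X_d)$&$E_d$&$b_d$\\\hline
5&1.148714&1.6234&0.1520&0.2028&1.979\\
6&1.114562&1.4482&0.0577&0.0227&1.529\\
7&1.093022&1.3465&0.0249&0.0035&1.375
\end{tabular}
\end{center}
Since $Y_5>1.6233$, the lower bound in \eqref{eq:b} gives $b_5>1.73$. Substituting, we find $0.29<S_5<0.481$, $M_5<1.0391\cdot0.481<1/2$, and $M_6<0.234$.

\paragraph{Higher dimensions}
We have $\pi_m=\mathbb E[\xi_d^m]$, where $\xi_d$ is the average of the cosines of $d$ independent uniform angles. Now $\xi_{d+1}$ is the mean of the $d+1$ averages obtained by omitting one angle. By Jensen's inequality, $\pi_m$ is nonincreasing in $d$ for each even $m$. Hence so are $\gamma_d$ and $b_d$.

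For $d\ge7$, since $\gamma_d\ge1$,
\[M_d\le b_d-\gamma_d^2\le b_d-2\gamma_7\gamma_d+\gamma_7^2=\gamma_7^2+\sum_m(m+1-2\gamma_7)\,\pi_m .\]
The term $m=0$ does not depend on $d$, the odd terms vanish, and the coefficients with $m\ge2$ are positive. So the right side is largest at $d=7$, where it equals $b_7-\gamma_7^2<0.19$.\qed

\end{document}
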